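# Mode selection by constant gain Adaptive MCMC at low temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scale of a Normal random walk Metropolis sampler can be tuned by multiplying it by $e^{\gamma(1-q)}$ after an acceptance and by $e^{-\gamma q}$ after a rejection. For a fixed gain $\gamma>0$ and fixed $q\in(0,1)$, we study the stationary laws of this sampler for targets proportional to $e^{-\beta V-f}$ on $\mathbb R^d$ as $\beta\to\infty$. Here $V$ is smooth and quadratically confining with bounded Hessian, and $f$ is bounded together with two derivatives. If all global minimisers of $V$ are nondegenerate, with Hessian determinants $D_i$, the $i$-th receives mass $\beta^{-\kappa_i+o(1)}$, where
$$\kappa_i=\frac{\log(\max_jD_j/D_i)}{4\gamma(1-q)}.$$
Thus the sharpest modes receive all the mass, whatever their weights under the target, and a smaller gain gives larger exponents. If the minimisers form manifolds, nondegenerate in the normal directions, the sampler concentrates on those of lowest dimension, while the target concentrates on those of highest dimension. Whenever $V$ has both a nondegenerate and a degenerate global minimiser, the total variation distance between sampler and target tends to one.

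## 1 Introduction

Markov chain Monte Carlo (MCMC) estimates integrals with respect to a density $\psi$ by running a Markov chain that leaves $\psi$ invariant. In the random walk Metropolis algorithm, a point $y$ is proposed from $N(x,\theta^2I_d)$ and accepted with probability $\min\{1,\psi(y)/\psi(x)\}$. Its efficiency depends heavily on the scale $\theta$. Roberts, Gelman and Gilks [12] showed, for product targets in high dimension, that the best scale can be recognised by its acceptance rate. This suggests a simple form of Adaptive MCMC (AMCMC) [2, 3, 8]: raise $\theta$ after an acceptance and lower it after a rejection. The size of these corrections is called the gain.

When the gain decreases to zero, conditions are known under which the sampler has the correct limit [3, 13, 16]; see [10] for a survey. When the gain is constant, the state and the scale form a homogeneous Markov chain, and the stationary law of the state need not be $\psi$. Bias from persistent adaptation is known from examples on small state spaces [2, 13] and from simulations [11]. Basak and Biswas [5] took up the question of the stationary distribution for the acceptance driven rule. They approached it through a Langevin type limit of chains with constant gain, which they studied further for a Normal target in [6]. To our knowledge, the effect of a constant gain on the weights of the modes of a multimodal target has not been determined.

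One might expect a small gain to distort these weights only slightly. In this paper we show that at low temperature the distortion can be total, for every fixed gain. We consider $\psi_\beta\propto e^{-\beta V-f}$ under the smoothness and growth assumptions of Section 3. By Laplace's method (Hwang [9]), if all global minimisers $x_i$ are nondegenerate, their limiting weights under $\psi_\beta$ are proportional to $e^{-f(x_i)}D_i^{-1/2}$, where $D_i=\det\nabla^2V(x_i)$. We prove that the sampler gives them weights proportional to
$$D_i^{\,\log\beta/(4\gamma(1-q))}\,\beta^{o(1)}.$$
The exponent of $D_i$ has changed sign and diverges, and $f$ has disappeared. The same law holds for averages over runs of quasi-polynomial length in $\beta$, even for runs started from $\psi_\beta$ itself.

The mechanism is as follows. To leave a mode, the scale has to grow from $\beta^{-1/2}$ to nearly order one. This takes about $\log\beta/(2\gamma(1-q))$ acceptances. Each is a landing inside the mode, whose volume is proportional to $D_i^{-1/2}$. The resulting factor is only a third order term in the logarithm of the transition rate. Terms of the same order come from the energies visited while the scale grows, and from the distances between modes. We show that the former are common to all modes and that the latter cancel when the flows between modes are balanced.

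At zero temperature the algorithm becomes the $(1+1)$ evolution strategy with a success rule [4]. Rudolph [15] showed that such strategies can miss the global minimum. Selection of the opposite kind, against sharp minima, occurs for gradient descent with truncated heavy tailed noise [17]. We borrow three general ideas: the drift function $\psi^{-\lambda}$ [14], joint drift functions for state and scale [1], and the reduction of a stationary law to transitions between wells [7].

Section 2 defines the algorithm and Section 3 gives the low temperature set up. Section 4 contains the main theorem, and Section 5 the computations on which it rests. Section 6 treats degenerate modes. Section 7 concludes.

## 2 Definition of the Adaptive MCMC algorithm

Fix a gain $\gamma>0$ and a desired acceptance rate $q\in(0,1)$.

**Algorithm 1.**

1. Choose $(X_0,\theta_0)\in\mathbb R^d\times(0,\infty)$ and put $n=0$.
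2. Draw $Z_{n+1}\sim N(0,I_d)$ independently of the past.
3. Put $\xi_{n+1}=1$ with probability $\min\{1,\psi(X_n+\theta_nZ_{n+1})/\psi(X_n)\}$, and $\xi_{n+1}=0$ otherwise.
4. Put $X_{n+1}=X_n+\xi_{n+1}\theta_nZ_{n+1}$ and $\theta_{n+1}=\theta_ne^{\gamma(\xi_{n+1}-q)}$.
5. Increase $n$ by one and return to step 2.

We write
$$a=\gamma(1-q),\qquad b=\gamma q.$$
An acceptance adds $a$ to $\log\theta$ and a rejection subtracts $b$. The scale is not truncated. The pair $Y_n=(X_n,\theta_n)$ is a Markov chain, with transition operator denoted by $P$. For each sufficiently fine mesh, the embedded chain of [5] is of this form after a rescaling of $\theta$.

Let $\Lambda$ be the closure of $\log\theta_0+a\mathbb Z+b\mathbb Z$. It contains every $\log\theta_n$. It is a translate of a lattice if $a/b$ is rational, and is $\mathbb R$ otherwise.

## 3 Low temperature set up

The target is $\psi_\beta\propto e^{-U}$, where $U=\beta V+f$. The following hold throughout.

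**Assumptions**

1. $V\in C^\infty(\mathbb R^d)$, $\min V=0$, $\nabla^2V$ is bounded, and $\liminf_{|x|\to\infty}x\cdot\nabla V(x)/|x|^2>0$.
2. $f\in C^2(\mathbb R^d)$, and $f$, $\nabla f$, $\nabla^2f$ are bounded.

In particular $V(x)\asymp|x|^2$ and $|\nabla V(x)|\asymp|x|$ at infinity. The set $\mathcal M=\{V=0\}$ of global minimisers is compact.

A **long run law** $\mu=\mu_\beta$ is either of the following:

* any invariant probability measure of $(Y_n)$;
* an average $t^{-1}\sum_{n<t}\mathrm{Law}(Y_n)$ with $t\ge\exp(d\log^2\beta/(2a))$, where $\theta_0\in[\beta^{-1},\beta]$ is deterministic and $X_0$ is either drawn from $\psi_\beta$ or is a point independent of $\beta$.

In the first case we put $1/t=0$. For $B\subset\mathbb R^d$ we write $\mu(B)$ for $\mu(B\times(0,\infty))$.

### 3.1 Notation

The parameter $\beta$ is always large. Positive constants $c,C$ may change from line to line. They and all error terms are uniform in the current state, in $\Lambda$ and in the choice of $\mu$, except that they may depend on the fixed starting point. The letter $Z$ denotes a standard Normal vector, and $\phi_\theta$ is the density of $\theta Z$. Put
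$$L=\tfrac12\log\beta,\qquad \ell=\lceil L^4\rceil,\qquad T=\lceil\exp(\log^3L)\rceil,$$
$$A=4+a/b,\qquad \theta_*=L^A\beta^{-1/2},\qquad I=(\theta_*,e^\gamma\theta_*].$$
Both $\ell$ and $T$ are $e^{o(L)}$. Since $a,b<\gamma$, the scale cannot jump over $I$. Define
$$W=\{x:\beta V(x)\le L^3\},\qquad \mathcal W=W\times[e^{-L^3},e^{L^3}],\qquad G=\{x:\beta V(x)\le1\}\times I.$$
A quantity is **negligible** if it is at most $\exp(-dL^2/a+o(L^2))$.

An isolated component $\mathcal M_i$ of $\mathcal M$ is **regular of codimension** $k\ge1$ if it is a compact submanifold of codimension $k$ on which $\nabla^2V$ has rank $k$. The case $k=d$ is a nondegenerate minimiser. We write $W_i,\mathcal W_i,G_i$ for the parts of $W,\mathcal W,G$ lying near $\mathcal M_i$. Condition $(N_k)$ means that $\mathcal M$ is a finite union of regular components of the same codimension $k$.

Suppose that $(N_k)$ holds. By the Morse–Bott lemma, finitely many charts $(y,y')\in\mathbb R^k\times\mathbb R^{d-k}$ with $V=|y|^2/2$ cover $\{V\le v_0\}$, for some small $v_0>0$. On this set $|\nabla V|\asymp\sqrt V\asymp\mathrm{dist}(\cdot,\mathcal M)$. Put $\tau(\theta)=\min(\theta^{-k},\theta^{-d})$.

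In each chart the density of $x+\theta Z$ is at most $C\theta^{-d}\exp(-c|y'-y'_0|^2/\theta^2)$ for some $y_0'$. Integrating out $y'$ gives, for all $x$ and $\theta$,
$$\mathbb P(V(x+\theta Z)\in ds)\le C\tau(\theta)s^{k/2-1}\,ds,\qquad 0<s\le v_0.\tag{3.1}$$
Integrating over $|y|^2\le2s$ and a ball of radius $c\min(\theta,1)$ in $y'$ gives, for each $K>0$,
$$\mathbb P(V(x+\theta Z)\le s)\ge c_K\tau(\theta)s^{k/2}\qquad\text{if }s,V(x)\le\min(v_0,K\theta^2).\tag{3.2}$$
In (3.2) only proposals near the same component as $x$ need be counted.

### 3.2 Two general facts

**Proposition 1.** *For large $\beta$ the chain has an invariant probability measure. There is a constant $v_1$ such that the set $\mathcal K=\{V\le v_1+1\}\times[e^{-L^3},e^{L^3}]$ satisfies $\mu(\mathcal K^c)\le e^{-cL^3}$ for every long run law. For each $\varepsilon>0$, $\mu\{V\ge\varepsilon\}$ is negligible.*

This is proved in Sections 5.2 and 5.3.

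**Proposition 2.** *Let $E,E'$ be disjoint sets of states. Let $p(z)$ be the probability, starting from $z$, of visiting $E'$ within $\ell$ steps. Let $p'(z)$ be the probability of visiting $E$ before returning to $E'$. Then*
$$\int_Ep\,d\mu\le\ell\int_{E'}p'\,d\mu+\frac\ell t.$$

**Proof.** Count the times $n<t$ at which $Y_n\in E$ and $E'$ is visited within the next $\ell$ steps. Their expected number is $t\int_Ep\,d\mu$. Each is among the last $\ell$ times of a maximal stretch outside $E'$ that meets $E$. Apart from a possible initial one, each such stretch follows a visit to $E'$ before time $t$. Their expected number is therefore at most $1+t\int_{E'}p'\,d\mu$. For an invariant law, start the chain from $\mu$ and let $t\to\infty$. ∎

## 4 Main Theorem

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\gamma>0$ and $q\in(0,1)$. Suppose that all global minimisers $x_1,\dots,x_r$ of $V$ are nondegenerate. Let $D_i=\det\nabla^2V(x_i)$, and let $B_i$ be fixed disjoint balls centred at the $x_i$. Then, uniformly over long run laws, as $\beta\to\infty$,*
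$$\mu_\beta(B_i)=\beta^{-\kappa_i+o(1)},\qquad \kappa_i=\frac1{4\gamma(1-q)}\log\frac{\max_jD_j}{D_i}.$$
*The mass outside $\bigcup_iB_i$ is smaller than every power of $1/\beta$. In particular, if a single minimiser has the largest determinant, the law of the state under $\mu_\beta$ converges weakly to the point mass there.*

The proof rests on the following estimates, which are derived in Section 5.

**Proposition 3.** *Under the hypotheses of Theorem 1, $\mu(\mathcal W^c)$ is negligible. For each $\Lambda$ there are numbers*
$$S_{ij}=S_{ji}\ge\exp(-dL^2/(2a)-CL),\qquad i\ne j,$$
*such that the following hold for starting states with $\log\theta\in\Lambda$.*

*(a) From any state of $\mathcal W_j$, the chain visits $G_i$ within $\ell$ steps with probability at least $e^{-o(L)}D_j^{-L/(2a)}S_{ij}$.*

*(b) Let $\mathcal A$ be a nonempty proper subset of $\{1,\dots,r\}$, and put $S_{\mathcal A}=\max\{S_{ij}:i\in\mathcal A,\ j\notin\mathcal A\}$. From any state of $G_i$ with $i\in\mathcal A$, the chain visits $\bigcup_{j\notin\mathcal A}\mathcal W_j$ before returning to $\bigcup_{j\in\mathcal A}G_j$ with probability at most $e^{o(L)}D_i^{-L/(2a)}S_{\mathcal A}$.*

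**Proof of Theorem 1.** The set $\Lambda$ is conserved by the chain, so an invariant law conditioned on $\Lambda$ is again invariant. Since all bounds are uniform, we may assume that $\Lambda$ is deterministic.

Put $\omega_i=\mu(\mathcal W_i)D_i^{-L/(2a)}$. Apply Proposition 2 with $E=\bigcup_{j\notin\mathcal A}\mathcal W_j$ and $E'=\bigcup_{i\in\mathcal A}G_i$. On the left keep only an index $j$ at which $S_{\mathcal A}$ is attained. Insert Proposition 3 and divide by $S_{\mathcal A}$. Since $1/t\le e^{-2dL^2/a}$, we obtain
$$\min_{j\notin\mathcal A}\omega_j\le e^{o(L)}\max_{i\in\mathcal A}\omega_i+e^{-cL^2}.\tag{4.1}$$

As $\sum_i\mu(\mathcal W_i)\to1$, the largest $\omega_i$ is at least $e^{-CL}$. Take for $\mathcal A$ the indices of the $r-1$ smallest $\omega_i$, then those of the $r-2$ smallest, and so on. Then (4.1) shows that all the $\omega_i$ agree up to factors $e^{o(L)}$. Hence
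$$\mu(\mathcal W_i)=\Big(\frac{D_i}{\max_jD_j}\Big)^{L/(2a)}e^{o(L)}=\beta^{-\kappa_i+o(1)}.$$
Since $\mu(\mathcal W^c)$ is negligible, the theorem follows. ∎

## 5 Drift and transition probabilities

### 5.1 Drift of the state

Fix $\lambda\in(0,1)$. Put $\Delta=U(x+\theta Z)-U(x)$ and $h(s)=(e^{\lambda s}-1)\min(1,e^{-s})$. Then
$$Pe^{\lambda U}=e^{\lambda U}\,(1+\mathbb Eh(\Delta))\le2e^{\lambda U}.\tag{5.1}$$
The function $h$ is bounded and Lipschitz, with $h(-\infty)=-1$ and $h(\infty)=0$. For $s\ge0$,
$$h(s)+h(-s)=-(1-e^{-\lambda s})(1-e^{-(1-\lambda)s})\le-c\min(1,s^2).\tag{5.2}$$
Write $w=\theta+\theta^{-1}$.

**Lemma 1.** *For large $\beta$ we have $\mathbb Eh(\Delta)\le0$ for every $\theta>0$ in each of the following cases.*

*(a) $V(x)$ lies in a fixed compact interval containing no critical value of $V$.*

*(b) $V(x)\ge v_1$, a large constant. Here $\mathbb Eh(\Delta)\le-cw^{-d-2}$.*

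*(c) $(N_k)$ holds and $C_\lambda\le\beta V(x)\le L^3$, where $C_\lambda$ is a large constant.*

**Proof.** Let $g=|\nabla U(x)|/\beta$. In the three cases $g\asymp1$, $g\asymp|x|$ and $g\asymp\sqrt{V(x)}$ respectively, so $\beta g^2$ can be taken as large as we please. Taylor's formula gives
$$\Delta=\beta\theta g\,Z'+O(\beta\theta^2|Z|^2),$$
where $Z'$ is the component of $Z$ along $\nabla U(x)$. We first choose a small $\eta>0$ and then take $\beta g^2$ large.

Suppose that $\beta\theta^2\le\eta$. By (5.2) and the Lipschitz property,
$$\mathbb Eh(\Delta)\le-c\min(1,\beta^2\theta^2g^2)+C\beta\theta^2\le-\tfrac c2\min(1,\beta^2\theta^2g^2).$$

Suppose that $\beta\theta^2>\eta$ and $\theta\le\eta g$. Then $\Delta=\beta\theta g\,(Z'+O(\eta|Z|^2))$, and $\beta\theta g\ge(\eta\beta g^2)^{1/2}$ is large. So $\mathbb Eh(\Delta)$ is close to $\frac12(h(-\infty)+h(\infty))$, and is at most $-1/4$.

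Finally suppose that $\theta>\eta g$. With $v=V(x)$, boundedness of $f$ gives
$$\mathbb Eh(\Delta)\le-c\,\mathbb P(\Delta\le-1)+C\,\mathbb Ee^{-(1-\lambda)\beta|V(x+\theta Z)-v|}.\tag{5.3}$$
In cases (a) and (b) there is a ball of radius $cg$, within distance $Cg$ of $x$ in the direction $-\nabla U(x)$, on which $\Delta\le-c\beta g^2\le-1$. Hence $\mathbb P(\Delta\le-1)\ge c(g/\theta)^d$. The last term of (5.3) is at most
$$C\theta^{-d}\int e^{-(1-\lambda)\beta|V(y)-v|}\,dy.$$
In case (a) the integral is $O(1/\beta)$ by the coarea formula. In case (b) it is $O(|x|^{d-1}/\beta)$, by integration along rays, because the radial derivative of $V$ exceeds $1$ outside a fixed ball. In both cases $\mathbb Eh(\Delta)\le-c(g/\theta)^d$. The three ranges together give the bound stated in (b).

In case (c), (3.2) with $s=v/2$ gives $\mathbb P(\Delta\le-1)\ge c\tau(\theta)v^{k/2}$. By (3.1), the last term of (5.3) is at most
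$$C\tau(\theta)\frac{v^{k/2}}{\beta v}+Ce^{-c\beta}\min(1,\theta^{-d}).$$
The second summand accounts for proposals with $V>v_0$. The negative term in (5.3) dominates when $C_\lambda$ and $\beta$ are large. ∎

### 5.2 Drift of the tuning parameter

Let $\alpha(x,\theta)$ be the probability of acceptance. Taylor's formula and the quadratic growth of $V$ give, respectively,
$$1-\alpha\le C\beta\theta(1+|x|),\qquad \alpha\le C(1+|x|)^d\theta^{-d}.\tag{5.4}$$
Since $\alpha\le1$, also $\alpha\le C(1+|x|)/\theta$. Therefore
$$Pw\le e^{-b}\theta+e^a\alpha\theta+e^{-a}\theta^{-1}+e^b(1-\alpha)\theta^{-1}\le(1-c)w+C\beta(1+|x|).\tag{5.5}$$

Let $F=\exp((U-\beta v_1)/2)$. By (5.1) and Lemma 1(b), $PF\le F-cFw^{-d-2}+C$ everywhere. Moreover
$$w+Fw^{-d-2}\ge F^{1/(d+3)}\ge c\beta|x|^2-C\beta.$$
Adding (5.5) and absorbing the term $\beta|x|$, we get
$$P(F+w)\le F+w-c\,H+C\beta,\qquad H=w+F^{1/(d+3)}.$$
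Consequently $t^{-1}\sum_{n<t}P^nH\le C\beta+C(F+w)/t$.

The chain is Feller and $H$ has compact sublevel sets in $\mathbb R^d\times(0,\infty)$. The Krylov–Bogolyubov argument therefore gives an invariant law.

We claim that $\mu(H)\le C\beta$ for every long run law. For an invariant law, integrate the last bound with $H$ replaced by $H\wedge M$, let $t\to\infty$ using bounded convergence, and then let $M\to\infty$. For a time average, note that $\mathbb E(F+w)(Y_0)\le C\beta$, provided $v_1$ exceeds the value of $V$ at the fixed starting point. Markov's inequality now gives $\mu(\mathcal K^c)\le e^{-cL^3}$.

### 5.3 Raising the tuning parameter

Call a step **short** if it is accepted and has length at most $\beta^{-1/2}$. The probability of a short step is at least
$$\max\Big\{c\min\big(1,(\theta\sqrt\beta)^{-d}\big),\ 1-C\theta\big(\sqrt\beta+\beta|\nabla V(x)|\big)\Big\}.\tag{5.6}$$
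For the first bound, $\Delta\le C$ on the half of the ball of radius $\min(\theta,\beta^{-1/2})$ that faces $-\nabla V(x)$. For the second, the probability of failure is at most $\mathbb P(\theta|Z|>\beta^{-1/2})+\mathbb E[|\Delta|;\theta|Z|\le\beta^{-1/2}]$.

**Lemma 2.** *Each of the following takes at most $CL^3$ steps.*

*(a) From $(x,\theta)\in\mathcal K$ with $\theta\le\theta_*$, a run of short steps brings the scale into $I$ with probability at least $e^{-CL}$. If $x\in W$, the probability is at least $e^{-C\log^2L}$.*

*(b) Let $x$ lie in a fixed bounded set and $L^{-1/2}\le\theta\le e^{L^3}$. The chain reaches $\{\beta V\le1\}$ with probability at least $e^{-CL}$. The same holds for $G_i$, if $\mathcal M_i$ is a given regular component.*

*(c) From any state of $\mathcal K$, the conclusions of (b) hold with probability at least $\exp(-dL^2/(2a)-CL)$.*

**Proof.** (a) The run moves $x$ by at most $CL^3\beta^{-1/2}$. Along it $\beta|\nabla V|\le C\beta$. If $x\in W$, then $\beta|\nabla V|\le CL^3\sqrt\beta$ along it, because $|\nabla V|^2\le CV$.

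Use the second bound in (5.6), with these estimates, as long as it exceeds $1/2$. The scales increase geometrically, so these steps together cost a constant factor. The other steps below the scale $\beta^{-1/2}$ number $O(L)$, or $O(\log L)$ if $x\in W$, and each has probability at least $c$. The last $O(\log L)$ steps have probability at least $L^{-C}$ each.

(b) If $\theta$ exceeds a large constant, then by (5.4) consecutive rejections bring it just below that constant with probability at least $1/2$. So assume $L^{-1/2}\le\theta\le C$. A ball of radius $c\beta^{-1/2}$ about a chosen minimiser lies in $\{\beta V\le1\}$. A proposal falls in it with probability at least $e^{-CL}$, and is accepted with probability at least $c$.

If this minimiser belongs to a regular component $\mathcal M_i$, each further proposal at a scale in $[\theta_*,C]$ is rejected with probability at least $c$. Indeed, with such a probability it has $V\ge c\theta^2$. Then $O(L)$ rejections lead to $G_i$.

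(c) Make short steps until the scale is at least $1$, and then use (b). By (5.6), the steps above the scale $\beta^{-1/2}$ have probability at least
$$e^{-CL}\exp\Big(-d\sum_{j\ge0}(L-ja)_+\Big)\ge\exp(-dL^2/(2a)-CL).\qquad∎$$

We can now finish the proof of Proposition 1. The critical values of $V$ form a compact null set, by Sard's theorem. Choose $0<v<v'<\varepsilon$ with no critical value in $[v,v']$. Apply Proposition 2 with $E=\mathcal K\cap\{V>v'\}$ and $E'=\{V\le v\}$. By (5.1), Lemma 1(a) and optional stopping, $p'\le Ce^{-\beta(v'-v)/2}$. Lemma 2(c) bounds $p$ from below. It follows that $\mu\{V\ge\varepsilon\}$ is negligible. ∎

### 5.4 Behaviour near the minimisers

Assume $(N_k)$. By (3.1),
$$\alpha(x,\theta)\le C\big(L^{3/2}/(\theta\sqrt\beta)\big)^k,\qquad x\in W.\tag{5.7}$$
Summing a geometric series shows that, from $x\in W$ and $\theta>e^\gamma\theta_*$, consecutive rejections bring the scale into $I$ with probability at least $1/2$.

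Fix a small $\rho>0$, less than half the distance between any two components. Call a proposal **long** if its length is at least $\rho$. At scale $\theta$ this has probability at most $Ce^{-c/\theta^2}$. Let $\zeta$ be the exit time from $\mathcal W$.

**Lemma 3.** *Assume $(N_k)$.*

*(a) From any state of $\mathcal W_i$, the chain visits $G_i$ at a time in $[1,CL^3]$ with probability at least $e^{-C\log^2L}$.*

*(b) From any state of $G$, $\mathbb Ee^{\lambda\beta V(X_{n\wedge\zeta})}\le C_\lambda(1+n)$ for each fixed $\lambda\in(0,1)$.*

*(c) From any state of $G$, the following hold with probability at least $1-e^{-cL^3}$. Up to time $T$ the chain stays in $\mathcal W$, returns to $G$, and makes no long proposal at a scale below $L^{-2}$.*

*(d) From any state of $\mathcal W$ with $\theta\le e^\gamma\theta_*$, the scale reaches $L^{-2}$ by time $T\wedge\zeta$ with probability at most $\exp(-kL^2/(2a)+o(L^2))$.*

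**Proof.** (a) Bring the scale into $I$, by Lemma 2(a) or by rejections. Now $V(x)\le CL^6/\beta\le\theta^2$. By (3.2), the next step is an accepted move into $W_i\cap\{\beta V\le1\}$ with probability at least $L^{-C}$. Rejections then return the scale to $I$.

(b) By (5.1) and Lemma 1(c), $Pe^{\lambda U}\le e^{\lambda U}+C_\lambda$ on $W$.

(c) By (b), the position leaves $W$ by time $T\wedge\zeta$ with probability at most $CTe^{-L^3/2}$. By (5.5), $\mathbb Ew(Y_{T\wedge\zeta})\le C\beta T$. So the scale leaves its range by that time with probability at most $C\beta Te^{-L^3}$. By (a), the probability of staying in $\mathcal W$ without returning to $G$ is at most $(1-e^{-C\log^2L})^{\lfloor T/\ell\rfloor}\le e^{-L^3}$. Long proposals at scales below $L^{-2}$ contribute at most $CTe^{-cL^4}$.

(d) Consider the intervals $(e^{\gamma+ja}\theta_*,e^{\gamma+(j+1)a}\theta_*]$, $j\ge0$, that lie below $L^{-2}$. There are $n=L/a+O(\log L)$ of them, and an acceptance must be made at a scale in each, in increasing order. By (5.7), at any given time before $\zeta$ an acceptance in the $j$-th has conditional probability at most $e^{-kja}$. A union bound over the times gives $T^n\exp(-ka\,n(n-1)/2)$, which has the stated form. ∎

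Apply Proposition 2 with $E=\mathcal K\setminus\mathcal W$ and $E'=G$, using Lemmas 2(c) and 3(c). This shows that $\mu(\mathcal W^c)$ is negligible, which is the first assertion of Proposition 3.

### 5.5 The coefficients $S_{ij}$

For the rest of Section 5 assume $(N_d)$. For $L^{-2}\le\theta\le e^aL$ put
$$n(\theta)=\Big\lfloor\frac{\log(\theta/\theta_*)-\gamma}a\Big\rfloor,\qquad m=n(L^{-2}),\qquad \Pi(\theta)=\prod_{l=1}^{n(\theta)}\big(2\pi\beta\theta^2e^{-2la}\big)^{-d/2}.$$
Then $m=L/a+O(\log L)$, $0\le n(\theta)-m\le C\log L$, and
$$\log\Pi(\theta)=-\frac d{2a}(L+\log\theta)^2+O(L).\tag{5.8}$$

Let $\nu(du)=c_du^{d/2-1}du$ be the image of Lebesgue measure under $y\mapsto|y|^2/2$. By the Morse lemma, the image of Lebesgue measure on $W_i$ under $\beta V$ is
$$(1+O(\beta^{-1/3}))\,\beta^{-d/2}D_i^{-1/2}\,\nu(du)\quad\text{on }[0,L^3].\tag{5.9}$$
Also, $f$ varies by $O(\beta^{-1/3})$ on $W_i$. The contribution of $m$ accepted moves inside one well is therefore described by
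$$J(u_0)=\int_{(0,\infty)^m}\exp\Big(-\sum_{l=1}^m(u_l-u_{l-1})_+\Big)\,\nu(du_1)\cdots\nu(du_m).$$
This function is increasing in $u_0$ and does not depend on the well.

**Lemma 4.** *(a) $e^{-CL}\le J(0)\le e^{CL}L^{(d/2-1)_+L/a}$.*

*(b) $J(u)\le e^{\lambda u}\lambda^{-dm/2}J(0)$ for $u\ge0$ and $0<\lambda<1$.*

*(c) The cube $[0,L^3]^m$ contributes at least half of $J(0)$.*

**Proof.** Let $\Phi$ be the sum in the exponent when $u_0=0$. Then $\Phi\ge\max_lu_l$ and $\Phi\ge\frac12\sum_l|u_l-u_{l-1}|$.

The lower bound in (a) comes from $[0,1]^m$. For $d=1$, the upper bound follows from $\sup_{u'}\int e^{-|u-u'|/2}\nu(du)<\infty$. For $d\ge2$, use
$$\prod_lu_l^{d/2-1}\le\Phi^{(d/2-1)m}\le(Cm)^{(d/2-1)m}e^{\Phi/2},\qquad \int e^{-\Phi/2}\,du_1\cdots du_m\le8^m.$$

By homogeneity,
$$\int e^{-\lambda\Phi}\,d\nu^{\otimes m}=\lambda^{-dm/2}J(0).$$
The sum in the exponent of $J(u)$ is at least $(\Phi-u)_+\ge\lambda(\Phi-u)$, which gives (b). Outside the cube in (c) we have $\Phi>L^3$, so that region contributes at most $e^{-L^3/2}2^{dm/2}J(0)$. ∎

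Now define
$$S_{ij}=J(0)\,\beta^{-d/2}\sup\big\{\Pi(\theta)\phi_\theta(x_i-x_j):L^{-2}\le\theta\le L,\ \log\theta\in\Lambda\big\}.$$
This is symmetric in $i$ and $j$. Taking $\theta\in[1,e^\gamma]$ and using (5.8) gives the lower bound stated in Proposition 3. It also gives
$$J(0)\sup_{L<\theta\le e^aL}\Pi(\theta)\le S_{ij}.\tag{5.10}$$

### 5.6 Proof of Proposition 3(a)

Let $\vartheta$ be any scale admitted in the supremum, and fix $\delta\in(0,1)$. Put $\vartheta_0=\vartheta e^{-n(\vartheta)a}$, which lies in $[e^\gamma\theta_*,e^{\gamma+a}\theta_*)$. We prescribe a path of at most $\ell$ steps.

1. Go to $G_j$, as in Lemma 3(a).
2. Make a bounded number of accepted moves into $W_j\cap\{\beta V\le1\}$, followed by a bounded number of rejections, so that the scale becomes $e^{\delta'}\vartheta_0$ with $0\le\delta'\le\delta$.
3. Make $m$ accepted moves inside $W_j$.
4. Make $n(\vartheta)-m$ accepted moves into $W_j\cap\{\beta V\le1\}$.
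5. At the resulting scale $e^{\delta'}\vartheta$, move into $W_i\cap\{\beta V\le1\}$. Then reject until the scale is in $I$.

Step 2 is possible because $\{n_1a-n_2b:n_1,n_2\ge0\}$ equals $a\mathbb Z+b\mathbb Z$ when $a/b$ is rational, and is dense otherwise. By compactness, the number of moves needed is bounded in terms of $\delta$. Steps 1 and 2 thus have probability at least $e^{-C_\delta\log^2L}$.

In steps 3 and 4, the proposal density between points of $W_j$ at scale $\theta$ is $(2\pi\theta^2)^{-d/2}\exp(-O(L^{3-2A}))$. The error factors have product $1-o(1)$. By (5.9), the monotonicity of the integrand of $J$ in $u_0$, and Lemma 4(c), these two steps have probability at least
$$e^{-C\log L}\,e^{-d\delta n(\vartheta)}\,\Pi(\vartheta)\,D_j^{-m/2}J(0).$$

For $x\in W_j$, $y\in W_i$ and $\theta\ge L^{-2}$,
$$\phi_\theta(y-x)=(1+o(1))\,\phi_\theta(x_i-x_j).\tag{5.11}$$
Since $\theta^d\phi_\theta$ increases with $\theta$, step 5 has probability at least $c\beta^{-d/2}\phi_\vartheta(x_i-x_j)$.

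Multiplying and optimising over $\vartheta$ gives the lower bound
$$\exp(-C\delta L-C_\delta\log^2L)\,D_j^{-L/(2a)}S_{ij}.$$
As $\delta$ is arbitrary, (a) follows. ∎

### 5.7 Proof of Proposition 3(b)

We first show that inserting rejections into such a path gains very little.

**Lemma 5.** *Start from $x\in W_i$ with scale in $I$. Let $\sigma$ be the first $n\ge1$ such that $\theta_n\le e^\gamma\theta_*$, or $X_n\notin W$, or the $n$-th step changes the well at a scale below $L^{-2}$. Then*
$$\mathbb E\sum_{n<\sigma}\frac{\mathbf 1\{L^{-2}\le\theta_n\le e^aL\}}{\Pi(\theta_n)}\le e^{C\log^2L}D_i^{-m/2}J(\beta V(x)).$$

**Proof.** Fix a word $(\xi_1,\dots,\xi_n)$ that contributes to the sum. It determines all the scales. Let it contain $N$ acceptances and $N'$ rejections, and end at scale $\vartheta$. Then
$$Na-N'b\ge\log(\vartheta/\theta_*)-\gamma\ge n(\vartheta)a.$$
So the excess $j=N-n(\vartheta)$ is nonnegative, and $N'\le ja/b$.

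Bound the probability of each rejection by $1$, and each proposal density by its maximum. The first $m$ acceptances take place at scales below $L^{-2}$, so on $\{n<\sigma\}$ they stay in $W_i$. Each later one lands in $W$, which has volume at most $L^{2d}\beta^{-d/2}$. By (5.9), the probability of the word together with $\{n<\sigma\}$ is at most
$$2D_i^{-m/2}J(\beta V(x))\,L^{2d(N-m)}\prod(2\pi\beta\theta^2)^{-d/2},$$
where the product is over the scales of the $N$ acceptances.

The $l$-th acceptance from the end has scale at least $\vartheta e^{-la}$. Use this for $l\le n(\vartheta)$, and use $\theta>\theta_*$ for the other $j$ acceptances. The product is then at most $\Pi(\vartheta)L^{-Adj}$. Hence the word contributes at most
$$e^{C\log^2L}D_i^{-m/2}J(\beta V(x))\,L^{-(A-2)dj}.$$

There are $O(\log L)$ possible values of $n(\vartheta)$. Given this value and $j$, put $R=\lfloor ja/b\rfloor$. The number of words is at most
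$$\binom{N+R+1}R\le L^R(1+1/L)^{N+R+1}\le C\,2^jL^{ja/b}.$$
Since $(A-2)d\ge2+a/b$, the sum over $j$ is bounded. ∎

**Lemma 6.** *Consider a kind of step that requires a long proposal. Suppose that its probability is at most $\chi(\theta)$ whenever $x\in W$ and $L^{-2}\le\theta\le L$. Put $\chi=1$ on $(L,e^aL]$. From any state of $G_i$, such a step occurs by time $T$ with probability at most*
$$e^{o(L)}D_i^{-L/(2a)}J(0)\sup\{\Pi(\theta)\chi(\theta):L^{-2}\le\theta\le e^aL,\ \log\theta\in\Lambda\}$$
*plus a negligible term.*

**Proof.** We may work on the event of Lemma 3(c). The step must then occur during an excursion of the scale above $e^\gamma\theta_*$ which reaches $L^{-2}$. By Lemma 3(d), applied twice, the probability of two such excursions by time $T$ is negligible. So only the first matters. It starts at some time $n\le T$ from a state with $\theta_n\in I$ and $X_n\in W_i$, since the well cannot have changed earlier.

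Let $K$ denote the supremum in the statement. Given the past at such a time $n$, consider the event that, before the time $\sigma$ of Lemma 5, the excursion makes the step or exceeds the scale $L$. By Lemmas 5 and 4(b), its probability is at most
$$K\,e^{C\log^2L}D_i^{-m/2}\lambda^{-dm/2}J(0)\,e^{\lambda\beta V(X_n)}.$$
Take expectations on $\{n<\zeta\}$ using Lemma 3(b), and sum over $n\le T$. This replaces the last factor by $C_\lambda T^2=e^{o(L)}$. Since $\lambda$ may be taken arbitrarily close to $1$, the lemma follows. ∎

On the event of Lemma 3(c), the event in Proposition 3(b) requires a move by time $T$ from a well in $\mathcal A$ to a well outside $\mathcal A$. By (5.11), Lemma 6 applies to such moves with
$$\chi(\theta)=2L^{2d}\beta^{-d/2}\max_{i'\in\mathcal A,\ j\notin\mathcal A}\phi_\theta(x_{i'}-x_j).$$
Together with (5.10), it gives the bound $e^{o(L)}D_i^{-L/(2a)}S_{\mathcal A}$. This bound also absorbs the negligible terms. The proofs of Proposition 3 and Theorem 1 are complete. ∎

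**Remark 1.** By a choice of $f$, the limiting target weights of the modes can be any positive numbers with sum one. None of this affects the exponents $\kappa_i$. For example, take two modes, the Hessian at the second being twice that at the first, and let $q=0.234$ and $\gamma=0.1$. Then $\kappa_1\approx2.26\,d$, even if the first mode carries 99 percent of the target mass. Reducing the gain to $0.01$ multiplies this exponent by ten.

**Remark 2.** Standard MCMC with any fixed scale, started from $\psi_\beta$, has law $\psi_\beta$ at all times. When the $D_i$ are not all equal, Algorithm 1 started in the same way has lost the correct weights, on average over the run, after $\exp(d\log^2\beta/(2a))$ steps.

## 6 Targets with degenerate modes

We use the following localisation. Let $\mathcal M_i$ be a regular component of codimension $k$. Add to $V$ a smooth, nonnegative, compactly supported function which vanishes near $\mathcal M_i$ and is positive on the rest of $\mathcal M$. The new potential satisfies Assumption 1 and $(N_k)$. For small $\rho$, the two chains started in $G_i$ can be coupled to agree until the first long proposal or the first exit from $W_i$.

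### 6.1 Manifolds of minimisers

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\gamma$ and $q$ fixed. Suppose that $\mathcal M$ consists of regular components $\mathcal M_1,\dots,\mathcal M_r$ of dimensions $d_1,\dots,d_r$. Let $B_i$ be fixed disjoint neighbourhoods of them. Then, uniformly over long run laws,*
$$\mu_\beta(B_i)=\exp\Big(-\frac{d_i-\min_jd_j+o(1)}{8\gamma(1-q)}\,\log^2\beta\Big).$$
*If the dimensions are not all equal, then $\sup_B|\mu_\beta(B)-\psi_\beta(B)|\to1$.*

**Proof.** Let $k_i=d-d_i$. Let $O_i$ be the component of $\{V\le v_0/2\}$ containing $\mathcal M_i$, where $v_0$ is small. By Proposition 1 we may replace $B_i$ by $O_i$, and $\sum_i\mu(O_i)\to1$.

By localisation and Lemma 3(c), (d), the chain started in $G_i$ leaves $W_i$ before returning to $G_i$ with probability at most $\exp(-k_iL^2/(2a)+o(L^2))$.

Now start in $\mathcal K$ with $x\in O_j$. By Lemma 2(a), at the cost of a factor $e^{-CL}$ we may assume that $\theta>\theta_*$ and that $x$ lies in the component of $\{V\le v_0\}$ containing $\mathcal M_j$. While $\theta\le1$, an accepted move within this component has probability at least $c(\theta\sqrt\beta)^{-k_j}$. If $V(x)\le\theta^2$, this follows from (3.2) with $s=1/\beta$. If $V(x)>\theta^2$, then $|\nabla V(x)|\ge c\theta$, so a downhill move of length at most $c\theta$ has probability at least $c$. As in Lemma 2(c), the chain therefore visits $G_i$ within $\ell$ steps with probability at least $\exp(-k_jL^2/(2a)-CL)$.

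Put $\omega_i=\mu(O_i)e^{-k_iL^2/(2a)}$. For $i\ne j$, Proposition 2 with $E=\mathcal K\cap\{x\in O_j\}$ and $E'=G_i$ gives $\omega_j\le e^{o(L^2)}\omega_i$, up to a negligible term. The largest $\omega_j$ is at least $ce^{-dL^2/(2a)}$. Hence all the $\omega_i$ agree up to factors $e^{o(L^2)}$, which is the stated formula.

Finally, $\int_{O_i}e^{-U}\asymp\beta^{-k_i/2}$. So $\psi_\beta$ concentrates on the components of largest dimension, and $\mu_\beta$ on those of smallest dimension. ∎

### 6.2 Arbitrary degeneracy

The last theorem assumes nothing about $\mathcal M$ except that it contains one nondegenerate point. The rest of $\mathcal M$ may be singular or have infinitely many components. Let $\lambda_{\min}(x)$ be the smallest eigenvalue of $\nabla^2V(x)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\gamma$ and $q$ fixed. Suppose that $V$ has a nondegenerate global minimiser. There is a constant $C$ such that, for every $\delta\in(0,1)$, all large $\beta$ and all long run laws,*
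$$\mu_\beta\{\lambda_{\min}\le\delta\}\le\beta^{\,C-\log(1/\delta)/(4\gamma(1-q))}.$$
*If $V$ also has a degenerate global minimiser, then $\sup_B|\mu_\beta(B)-\psi_\beta(B)|\to1$.*

**Proof.** Let $x_1$ be a nondegenerate global minimiser. By enlarging $C$ we may assume $\delta<\lambda_{\min}(x_1)/2$. The constants below do not depend on $\delta$. We apply Proposition 2 with $E=\mathcal K\cap\{\lambda_{\min}\le\delta\}$ and $E'=G_1$. Put
$$Q=\exp\Big(-\frac d{2a}\big(L-\tfrac12\log L\big)^2\Big)\,L^{(d/2-1)_+L/a}.$$

*Upper bound on $p'$.* Localise at $x_1$. Use Lemma 3(c), and apply Lemma 6 to long proposals with $\chi(\theta)=Ce^{-c/\theta^2}$. Writing $\theta=L^{-1/2}e^{-s}$, (5.8) gives
$$\log\big(\Pi(\theta)\chi(\theta)\big)\le-\frac d{2a}\big(L-\tfrac12\log L\big)^2+L\Big(\frac das_+-ce^{2s}+C\Big).$$
The last bracket is bounded above. By Lemma 4(a), $p'\le e^{CL}Q$ on $G_1$.

*Lower bound on $p$.* Start from $(x,\theta)\in E$. Let $\mathbf e$ be a unit eigenvector of $\nabla^2V(x)$ with eigenvalue at most $\delta$. For $\hat x$ within $o(1)$ of $x$ and $1\le R\le\sqrt L$, define
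$$\mathcal B(\hat x,R)=\Big\{\hat x+s\mathbf e+y:\ y\perp\mathbf e,\ |s|\le\frac R{\sqrt{\delta\beta}},\ |y|\le\frac R{\sqrt\beta},\ \nabla V(\hat x)\cdot(s\mathbf e+y)\le0\Big\}.$$
This set has volume at least $c\delta^{-1/2}R^d\beta^{-d/2}$ and diameter $o(\theta_*)$. The Hessian on it is $\nabla^2V(x)+o(1)$, so Taylor's formula gives $U\le U(\hat x)+CR^2$ there.

By Lemma 2(a), at the cost of a factor $e^{-CL}$ we may assume that the scale exceeds $\theta_*$ and that the position $\hat x$ is within $o(1)$ of $x$. Let $n\le L/a$ be the number of acceptances needed to bring the scale to at least $L^{-1/2}$. Let $\vartheta_1,\dots,\vartheta_n$ be the scales at which they are made.

If $d\ge2$, make all $n$ moves inside $\mathcal B=\mathcal B(\hat x,\sqrt L)$, in order of nonincreasing $U$. Such $n$-tuples have volume at least $\mathrm{vol}(\mathcal B)^n/n!$. The first move is accepted with probability at least $e^{-CL}$, and the others with probability one. If $d=1$, make each move into $\mathcal B(X,1)$, where $X$ is the current position. Since $n!\le(L/a)^n$, in both cases the probability is at least
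$$e^{-CL}\prod_{l=1}^n\Big[c\,\delta^{-1/2}L^{(d/2-1)_+}(\vartheta_l\sqrt\beta)^{-d}\Big].$$

A factor of this form is at most one for every scale above $\theta_*$. So the product only decreases if we extend the geometric progression $(\vartheta_l)$ down to $\theta_*$. The extended product has $L/a+O(\log L)$ factors and is at least $e^{-CL}\delta^{-L/(2a)}Q$. Lemma 2(b) now gives $p\ge e^{-CL}\delta^{-L/(2a)}Q$ on $E$.

Proposition 2 yields $\mu(E)\le e^{CL}\delta^{L/(2a)}$. With Proposition 1, this is the first assertion.

For the second, fix $\delta$ so that the exponent is negative. The global minimisers with $\lambda_{\min}\ge\delta$ form a compact discrete set, hence a finite one. Let $B$ be a union of small open balls about them. By compactness, $\{V<\varepsilon,\ \lambda_{\min}>\delta\}\subset B$ for small $\varepsilon$. Thus $\mu_\beta(B)\to1$.

On the other hand, $\int_Be^{-U}=O(\beta^{-d/2})$. If $x'$ is a degenerate global minimiser, Fatou's lemma gives
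$$\liminf_{\beta\to\infty}\beta^{d/2}\int e^{-U}\ge c\int e^{-y\cdot\nabla^2V(x')y/2}\,dy=\infty.$$
Hence $\psi_\beta(B)\to0$. ∎

## 7 Conclusion

Under Assumptions 1 and 2, the acceptance driven AMCMC with constant gain has a stationary distribution at low temperature, and this distribution can be almost singular to the target. The target favours flat modes because they have more volume. In the sampler, the same extra volume makes it easier for the scale to grow, so flat modes are left sooner. When all modes are nondegenerate the largest Hessian determinant is selected, and among regular manifolds the smallest dimension is selected.

The results concern a fixed gain and Normal proposals as $\beta\to\infty$. They do not conflict with convergence theorems for a fixed target and a vanishing gain, and we have not quantified how large $\beta$ must be. We have not determined the limiting proportions among modes of equal determinant, among manifolds of the same positive dimension, or among nondegenerate modes when degenerate ones are also present.
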